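# Approximation Stability and Generalization: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability allows one to prove that a learning algorithm generalizes without measuring the size of its hypothesis class. Gao and Zhou showed that a weak, averaged condition, called approximation stability, is already sufficient. Their proof, however, requires a ghost sample, random permutations and a second round of resampling. In this paper, we derive their theorem from one algebraic identity and the elementary formula for a covariance. The resulting bound is also stronger: for costs bounded by $B$, approximation stability $(\beta_1,\beta_2)$ gives a mean squared generalization gap of at most $B\beta_1+4B\beta_2$, and the algorithm need not be symmetric. We also give the consequences for asymptotic empirical risk minimization and for AdaBoost.

## 1 Introduction

A learning algorithm is called stable when changing one training example has little effect on its performance. Rogers and Wagner [12] and Devroye and Wagner [4] used this property to control the mean squared error of leave-one-out estimates. Bousquet and Elisseeff [1] developed it into a general method for bounding the gap between expected and empirical risk, and their bounds for uniformly stable algorithms were sharpened in [5, 2]. Weaker conditions, which combine cross-validation (CV) stability with stability of the training error, were studied by Kutin and Niyogi [8] and Mukherjee et al. [10]; see also [11]. Shalev-Shwartz et al. [13] related stability to learnability through asymptotic empirical risk minimization (AERM).

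Gao and Zhou [7] introduced *approximation stability*, in which the change of cost at a new example is averaged over that example *before* the absolute value is taken. Their main theorem [7, Theorem 2] states that this condition implies generalization, and they apply it to AERM and to AdaBoost [6]. The second-moment bounds in [1, 2, 5, 10] do not cover this case, since they assume that the change of cost at individual examples is small.

The only proof of this theorem that we know is the original one. It compares the sample with a ghost sample, averages over the $2^n$ ways of swapping their elements, and expands a square into a double sum. The sum is split into two families of terms, which are estimated using two auxiliary propositions and a further resampling.

In this paper, we prove a stronger theorem with none of these steps. We expand only one factor of the squared gap, so that no pairs of examples arise. We then replace the expected risk, in both factors, by the conditional mean of the cost at one training example. Validation stability pays for this replacement. What remains is exactly a covariance, and empirical stability bounds it.

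The covariance formula we use is classical, and is a special case of the exchangeable-pair identity in Stein's method; see Chatterjee [3, Eq. (6)]. Exchanging a training example with a fresh one is standard in stability proofs [1, 4, 12]. So is using a conditionally centered factor to replace another factor by a one-example difference [2, 5, 9]. Our contribution is the reduction of the whole theorem to a single such covariance.

Section 2 fixes the definitions. Sections 3 and 4 state the theorem and its applications, and Section 5 contains the proofs. The proof of the main theorem, in Section 5.1, uses only the definitions.

## 2 Preliminaries

### 2.1 Notations

We keep the setting of [7]. Let $\mathcal D$ be a distribution on $\mathcal Z$, and let $c:\mathcal H\times\mathcal Z\to[-B,B]$ be a cost function on a hypothesis class $\mathcal H$. The examples in $S=(z_1,\dots,z_n)$ and one further example $u$ are drawn independently from $\mathcal D$. For $i\in[n]=\{1,\dots,n\}$, deleting $z_i$ from $S$ gives $S^i$, and putting $u$ in its place gives $S^{i,u}$. We write $E$ for expectation over $S$ and $u$, and $E_u$ for expectation over $u$ alone. All functions are assumed measurable.

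The expected and empirical risks of $h\in\mathcal H$ are
$$R(h)=E_u[c(h,u)]\qquad\text{and}\qquad R_S(h)=\frac1n\sum_{i=1}^n c(h,z_i).$$
A learning algorithm $\mathbb A$ maps $S$ to some $\mathbb A_S\in\mathcal H$, and is *symmetric* if it ignores the order of the examples. Put $R^*=\inf_h R(h)$. For rates tending to zero, we say that $\mathbb A$

- *generalizes* with rate $\epsilon_{\rm gen}(n)$ if $E|R(\mathbb A_S)-R_S(\mathbb A_S)|\le\epsilon_{\rm gen}(n)$;
- is *consistent* with rate $\epsilon_{\rm con}(n)$ if $E[R(\mathbb A_S)]-R^*\le\epsilon_{\rm con}(n)$;
- is an *AERM* with rate $\epsilon_{\rm erm}(n)$ if $E[R_S(\mathbb A_S)-\inf_hR_S(h)]\le\epsilon_{\rm erm}(n)$.

A property is *universal* if it holds with one rate for all $\mathcal D$. We usually omit the argument $n$.

### 2.2 Stability

**Definition 1 ([7]).** *An algorithm $\mathbb A$ has expected empirical stability $\beta_1$ if*
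$$E\big|R_S(\mathbb A_S)-R_{S^{i,u}}(\mathbb A_{S^{i,u}})\big|\le\beta_1\quad\text{for all } i\in[n],\tag{1}$$
*and expected validation stability $\beta_2$ if*
$$E\big|R(\mathbb A_S)-E_u[c(\mathbb A_{S^{i,u}},u)]\big|\le\beta_2\quad\text{for all } i\in[n].\tag{2}$$
*It has approximation stability $(\beta_1,\beta_2)$ if both conditions hold.*

When stability is mentioned without a rate, the rate is understood to tend to zero. The inequalities below hold for each fixed $n$. The main theorem of [7] asserts that a symmetric algorithm satisfying (1) and (2) obeys
$$E|R(\mathbb A_S)-R_S(\mathbb A_S)|\le \frac B{\sqrt n}+\sqrt{\frac32B\beta_1+4B\beta_2+\frac{3B^2}{\sqrt n}}.\tag{3}$$

### 2.3 AdaBoost

Here examples are pairs $z=(x,y)$ with $y\in\{-1,1\}$. AdaBoost starts from uniform weights on $S$ and runs for $T$ rounds. In round $t$ the base learner returns a $\{-1,1\}$-valued classifier $h_S^t$ with weighted error $\mathrm{err}_S^t$. With $\alpha_S^t=\frac12\ln\big((1-\mathrm{err}_S^t)/\mathrm{err}_S^t\big)$, the weight of $z_i$ is multiplied by $\exp(-y_i\alpha_S^th_S^t(x_i))$ and divided by the normalizer
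$$Z_S^t=2\sqrt{\mathrm{err}_S^t(1-\mathrm{err}_S^t)}.$$
The output is the sign of $\mathbb H_S=\sum_t\alpha_S^th_S^t$. As in [7], we use the cost $c(\mathbb H_S,z)=\exp(-y\mathbb H_S(x))$.

## 3 Generalization from Approximation Stability

The following theorem contains (3).

**Theorem 1.** *If an algorithm $\mathbb A$, symmetric or not, has approximation stability $(\beta_1,\beta_2)$, then*
$$E\big[(R(\mathbb A_S)-R_S(\mathbb A_S))^2\big]\le B\beta_1+4B\beta_2.\tag{4}$$
*In particular, $\mathbb A$ generalizes with rate $\sqrt{B\beta_1+4B\beta_2}$.*

When $\beta_1$ and $\beta_2$ are $O(1/n)$, this rate is $O(n^{-1/2})$, whereas (3) gives $O(n^{-1/4})$. Equality in (4) is possible for every $n$. Indeed, let $\mathbb A$ always return one hypothesis whose cost is $\pm B$ with equal probability. Then $\beta_1=B/n$ and $\beta_2=0$, and both sides equal $B^2/n$.

Next we turn to AERM. Apart from the use of Theorem 1, the argument for the following statement is a condensed form of [7, Lemmas 1 and 4].

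**Theorem 2.** *Let $\mathbb A$ be a symmetric AERM with rate $\epsilon_{\rm erm}$.*

*(a) If (2) holds, then $\mathbb A$ generalizes with rate $\sqrt{2B\epsilon_{\rm erm}+2B^2/n+4B\beta_2}$ and is consistent with rate $\beta_2+\epsilon_{\rm erm}$.*

*(b) If $\mathbb A$ generalizes with rate $\epsilon_{\rm gen}$, then (2) holds with $\beta_2=3\epsilon_{\rm gen}+2(n+1)\epsilon_{\rm erm}$.*

It is known that a universal AERM which is universally consistent also generalizes universally [13]. Hence, for a symmetric universal AERM with $n\epsilon_{\rm erm}\to0$, the universal forms of expected validation stability, consistency and generalization are equivalent. This is the equivalence in [7, Theorem 3]. The condition $n\epsilon_{\rm erm}\to0$ is assumed in its proof [7, Lemma 4] but not in its statement. The next example shows that it cannot simply be dropped.

**Example 1.** Let $\mathcal Z=\mathcal H=\{-1,1\}$ and $c(h,z)=hz$, and let $\bar z$ be the sample mean. Set $\mathbb A_S=\prod_jz_j$ if $|\bar z|\le n^{-1/3}$, and $\mathbb A_S=-\mathrm{sgn}(\bar z)$ otherwise. This is a universal AERM with rate $2n^{-1/3}$. It generalizes universally with rate $n^{-1/2}$, and so is universally consistent.

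Now let $\mathcal D$ be uniform, so that $R\equiv0$. By Chebyshev's inequality, $c(\mathbb A_{S^{i,u}},u)$ equals $s=\prod_{j\ne i}z_j$ with probability at least $1-n^{-1/3}$. The left side of (2) is therefore at least $E[s\,c(\mathbb A_{S^{i,u}},u)]\ge1-2n^{-1/3}$, which does not tend to zero.

## 4 Generalization for AdaBoost

Theorem 1 also improves the bound for AdaBoost in [7, Theorem 5]. The assumptions below are the ones made there, with the CV stability of each round written as a probability of disagreement.

**Theorem 3.** *Let $0<\gamma<1/2$, $K=\sqrt{(1-\gamma)/\gamma}$ and $B=K^T$, and write $u=(x,y)$. Suppose that $\gamma\le\mathrm{err}_S^t\le1-\gamma$ for all $S$ and $t$, and that for all $i$ and $t$,*
$$E|\mathrm{err}_S^t-\mathrm{err}_{S^{i,u}}^t|\le\zeta\qquad\text{and}\qquad\Pr[h_S^t(x)\ne h_{S^{i,u}}^t(x)]\le\eta.$$
*Then AdaBoost has approximation stability $(\beta_1,\beta_2)$ with*
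$$\beta_1=\frac{T\zeta}{\sqrt{\gamma(1-\gamma)}},\qquad\beta_2=BT\Big((1-K^{-2})\,\eta+\frac{\zeta}{2\gamma(1-\gamma)}\Big),$$
*and $E|R(\mathbb H_S)-R_S(\mathbb H_S)|\le\sqrt{B\beta_1+4B\beta_2}$.*

The statement in [7] is made for small $\gamma$ and has $\ln K$ in place of $1-K^{-2}$. Our coefficient is the smaller one whenever $\gamma\le1/6$, that is, $K^2\ge5$. The exponential bounds of [7] come directly from McDiarmid's inequality and do not use (3), so we do not revisit them.

## 5 Proofs

### 5.1 Proof of Theorem 1

Write $r=R(\mathbb A_S)$ and $e=R_S(\mathbb A_S)$. Since
$$(r-e)^2=\frac1n\sum_{i=1}^n(r-e)\big(r-c(\mathbb A_S,z_i)\big),$$
it suffices to bound the expectation of each summand by $B\beta_1+4B\beta_2$. Fix $i$ and put
$$\ell=c(\mathbb A_S,z_i),\qquad \ell'=c(\mathbb A_{S^{i,u}},u),\qquad e'=R_{S^{i,u}}(\mathbb A_{S^{i,u}}),\qquad m=E_u[\ell'].$$
All these quantities lie in $[-B,B]$, and the hypotheses read $E|e-e'|\le\beta_1$ and $E|r-m|\le\beta_2$.

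We first replace $r$ by $m$ in both factors:
$$(r-e)(r-\ell)-(m-e)(m-\ell)=(r-m)(r+m-e-\ell)\le4B|r-m|.\tag{5}$$
Given $S^i$, the pairs $(e,\ell)$ and $(e',\ell')$ are i.i.d., because they are the same function of $z_i$ and of $u$, respectively. Moreover, $m=E[\ell\mid S^i]$. Hence
$$E[(m-e)(m-\ell)\mid S^i]=\mathrm{Cov}(e,\ell\mid S^i)=\tfrac12E[(e-e')(\ell-\ell')\mid S^i].\tag{6}$$
Taking expectations in (5) and (6), and using $|\ell-\ell'|\le2B$, we obtain
$$E[(r-e)(r-\ell)]\le B\,E|e-e'|+4B\,E|r-m|\le B\beta_1+4B\beta_2.$$
This proves (4), and the rate follows from $E|r-e|\le\sqrt{E[(r-e)^2]}$. $\square$

### 5.2 Proof of Theorem 2

Keep the notation of Section 5.1. Let $d=e-\inf_hR_S(h)\ge0$, and let $d'$ be the same quantity for $S'=S^{i,u}$. Then $E[d]=E[d']\le\epsilon_{\rm erm}$. Since $E[\inf_hR_S(h)]\le R^*$, we have $E[e]\le R^*+\epsilon_{\rm erm}$. By symmetry, $E[m]=E[\ell]=E[e]$.

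(a) Replacing one example changes $\inf_hR_S(h)$ by at most $2B/n$, so $|e-e'|\le d+d'+2B/n$. Theorem 1 thus applies with $\beta_1=2\epsilon_{\rm erm}+2B/n$. Also, $E[r]\le E[m]+\beta_2\le R^*+\epsilon_{\rm erm}+\beta_2$.

(b) Add the inequalities $e-R_S(\mathbb A_{S'})\le d$ and $e'-R_{S'}(\mathbb A_S)\le d'$. The examples common to $S$ and $S'$ cancel, leaving
$$\ell+\ell'-c(\mathbb A_{S'},z_i)-c(\mathbb A_S,u)\le n(d+d').$$
Conditioning on $S^i$ gives $m\le E[r+nd\mid S^i]$. As $r\ge R^*$, the variable $Y=E[r-R^*+nd\mid S^i]$ satisfies $Y\ge0$ and $Y\ge m-r$. Therefore $|r-m|\le r-m+2Y$. Finally, $E[r-m]=E[r-e]\le\epsilon_{\rm gen}$ and $E[Y]\le\epsilon_{\rm gen}+(n+1)\epsilon_{\rm erm}$. $\square$

### 5.3 Proof of Theorem 3

As in [7], we compare two products one factor at a time. For $a_t,b_t\in[0,M]$, this gives
$$\Big|\prod_{t=1}^Ta_t-\prod_{t=1}^Tb_t\Big|\le M^{T-1}\sum_{t=1}^T|a_t-b_t|.\tag{7}$$

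The final weights sum to one, so unrolling the update yields $R_S(\mathbb H_S)=\prod_tZ_S^t$. On $[\gamma,1-\gamma]$, the function $2\sqrt{p(1-p)}$ is at most $1$ and is Lipschitz with constant $1/\sqrt{\gamma(1-\gamma)}$. Thus (7) with $M=1$ proves (1).

Next, $c(\mathbb H_S,u)=\prod_t\exp(-y\alpha_S^th_S^t(x))$ with $|\alpha_S^t|\le\ln K$. Each factor lies in $[1/K,K]$, so the cost is at most $B$. On $[\gamma,1-\gamma]$, the function $\frac12\ln\frac{1-p}p$ is Lipschitz with constant $1/(2\gamma(1-\gamma))$. Pass from $S$ to $S^{i,u}$ by changing first the coefficient and then the classifier. The $t$-th factor changes by at most
$$\frac{K\,|\mathrm{err}_S^t-\mathrm{err}_{S^{i,u}}^t|}{2\gamma(1-\gamma)}+\Big(K-\frac1K\Big)\,\mathbf 1[h_S^t(x)\ne h_{S^{i,u}}^t(x)].$$
By (7) with $M=K$, we get $E|c(\mathbb H_S,u)-c(\mathbb H_{S^{i,u}},u)|\le\beta_2$, which implies (2) by Jensen's inequality. Theorem 1 gives the generalization bound. $\square$
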